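# Meta Learning Against the Best Prior in Hindsight

Claude

*Autonomous unpublished manuscript*

### Optimal Guarantees for Generalized Variational Inference

## Abstract

A learner that faces many small tasks in a row can use the early ones to tune the prior of the later ones. For convex Lipschitz tasks, the usual guarantees compare such a learner with the best value of a *regret upper bound*. The prior that minimises this bound can be far from the prior that performs best.

We give a meta strategy that competes with the loss **actually incurred** by Generalized Variational Inference under the best Gaussian Mean Field prior, although this loss is not convex in the prior. The result allows the Kullback-Leibler divergence and needs no bounded domain. For point estimates we determine the optimal excess loss. With $T$ tasks of $n\ge3$ losses on $\mathbb R^d$, Lipschitz constant $L$, prior means of norm at most $B$ and coordinate-wise step sizes in $[\eta/2,\eta]$, it is

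$$LB\sqrt{nT}+\eta L^2n\sqrt{T\min\Big\{T,\ d\log\Big(2+\frac{B}{\eta L\sqrt n}\Big)\Big\}}$$

up to universal constants. The same strategy has meta regret $L\sigma T\sqrt n+\tilde O(\sqrt{nT})$, in any dimension, against task parameters of empirical variance $\sigma^2$. This second guarantee can be obtained efficiently. We prove that the first requires exponentially many oracle calls.

# Chapter 1. Introduction

In **Online-Within-Online Meta Learning**, a learner meets $T$ tasks in succession, each made of $n$ convex $L$-Lipschitz losses. Meunier (2020) proposed to solve each task by **Generalized Variational Inference** (GVI) and to learn a Gaussian prior across tasks. The prior mean $\mu$ acts as a starting point, and the variances $v$ act as coordinate-wise step sizes. Let $\sigma^2$ be the empirical variance of the task parameters. Under an extra hypothesis on the growth of the learned variances, Theorem 4.1 of that thesis bounds the meta regret by

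$$O(nT^{3/4})+(1+\sigma^2)\,O\big(T\sqrt{n\log n}\big). \tag{1.1}$$

Learning the tasks separately already gives $O(T\sqrt n)$. The thesis asks for a better bound. It also asks for a way to use the Kullback-Leibler divergence, which its analysis excludes for lack of joint convexity.

Bounds with a leading term of order $\sigma T\sqrt n$ are known. On bounded domains, Khodak et al. (2019) obtain one up to logarithms and also treat coordinate-wise step sizes, and Meunier and Alquier (2021) obtain $O(\sigma T\sqrt n+T+n^2\sqrt T)$. Cesa-Bianchi et al. (2022) obtain $L\sqrt{2nT(D^2+T\sigma^2)}$ on a ball of radius $D$, with a lower bound of the same order. Denevi et al. (2020) remove the bounded domain and replace $\sigma$ by a mean distance, at the cost of a logarithm in the leading term.

These works all evaluate a tuning through an upper bound on its loss. For a Gaussian prior the typical bound is

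$$U(\mu,v)=\sum_{t=1}^T\min_m\Big\{\sum_{i=1}^n\ell_{t,i}(m)+\sum_{l=1}^d\frac{(m_l-\mu_l)^2}{2v_l}\Big\}+\frac{\|v\|_\infty L^2nT}{2}. \tag{1.2}$$

It charges every task as if it were adversarial. Section 4.4 gives an example where the exact minimiser of $U$ loses $\sqrt n/2$ times more than the best prior. No faster rate of convergence to $\min U$ can close such a gap.

Our aim is to replace $U(\mu,v)$ by the **realised loss** of GVI with prior $(\mu,v)$. Theorem 4.3 does this for all priors at once, including with the Kullback-Leibler divergence, and it also improves (1.1) directly. Theorem 4.4 gives a matching lower bound. For comparison, exponential weights on a grid of priors gives an excess loss $\tilde O\big((LB+\eta L^2n)\sqrt{dnT}\big)$. The optimal rate removes a factor $\sqrt d$ from the first term and a factor $\sqrt n$ from the second.

The closest earlier work with such a benchmark is Han et al. (2013). On a single sequence, they compete with families of strategies, among them regularised least squares and Follow-The-Regularized-Leader on linear losses. They name Bayesian procedures indexed by priors as a direction for further study. Chen and Hazan (2023) compete with gradient methods over episodes of quadratic or smooth losses, with comparators driven by the gradients along the learner's own trajectory. Balcan et al. (2022) tune the ElasticNet across instances, and Jun and Ohn (2026) combine Bayesian online learners by expert aggregation.

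Several of our tools are borrowed: coin betting (Orabona and Pál, 2016), the separation of direction and magnitude (Cutkosky and Orabona, 2018), the addition of iterates (Cutkosky, 2019), quadratic offsets (Rakhlin and Sridharan, 2014) and algorithmic chaining (Gaillard and Gerchinovitz, 2015). The new ingredient of the upper bound is Proposition 2.2. It shows that GVI supplies a quadratic offset even when the losses have no curvature.

## 1.1 Notations

At round $i$ of task $t$, the learner chooses $w_{t,i}\in\mathbb R^d$ and then observes a convex $L$-Lipschitz function $\ell_{t,i}:\mathbb R^d\to\mathbb R$. It knows $n$, $T$ and $L$. The norm $\|\cdot\|$ is Euclidean. We write

$$\mathrm{Loss}=\sum_{t,i}\ell_{t,i}(w_{t,i}),\qquad g_{t,i}\in\partial\ell_{t,i}(w_{t,i}),\qquad G_{t,i}=\sum_{j\le i}g_{t,j}.$$

The letters $c,C$ denote positive universal constants that may change from line to line.

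Our strategy takes a parameter $\epsilon>0$. For $b,\eta\ge0$, its dimension-free remainder term is

$$\Gamma(b,\eta)=\epsilon+A\sqrt\Lambda+\eta L^2n\Lambda,\qquad A=Lb\sqrt{nT}+\eta L^2n\sqrt T,\qquad\Lambda=\log(e+A/\epsilon). \tag{1.3}$$

Dividing the losses, the penalties and $\epsilon$ by $L$ reduces everything to $L=1$. **We take $L=1$ in all proofs, and in all statements where $L$ does not appear.**

## 1.2 Outline

Chapter 2 bounds the loss of GVI from below on one task. Chapter 3 turns this into a meta strategy for any countable family of priors and divergences. Chapter 4 treats all Gaussian Mean Field priors and proves the lower bounds. Chapter 5 concludes, and Appendix A states the classical facts that we use.

# Chapter 2. The realised loss of the within-task algorithm

To compete with an algorithm, we must know that its loss cannot be too small. In this chapter we fix one task and omit the index $t$.

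## 2.1 GVI rules

For a distribution $q$ with a finite first moment, let $\bar q$ be its mean and let $q[\ell]=\mathbb E_{w\sim q}\,\ell(w)$. A **GVI rule** consists of a family $\mathcal Q$ of such distributions and a penalty $\psi:\mathcal Q\to[0,\infty]$. It plays

$$q_i\in\operatorname*{argmin}_{q\in\mathcal Q}\Big\{\sum_{j<i}q[\ell_j]+\psi(q)\Big\} \tag{2.1}$$

and pays $q_i[\ell_i]$. We assume that minimisers exist and fix a way of choosing them. The realised loss of a rule $\theta$, restarted on each task, is $\mathrm{Loss}(\theta)=\sum_{t,i}q_{t,i}[\ell_{t,i}]$.

**Assumption 1.** We have $\min_{\mathcal Q}\psi=0$, and there are $\mu\in\mathbb R^d$ and $\eta>0$ such that $\psi(q)\ge\|\bar q-\mu\|^2/(2\eta)$ on $\mathcal Q$.

No convexity of $\mathcal Q$ or $\psi$ is required. For example, let $\psi=\lambda\,\mathrm{KL}(\cdot,\pi)$, where $\pi\in\mathcal Q$ satisfies $\log\mathbb E_\pi e^{\langle u,w-\mu\rangle}\le\tau\|u\|^2/2$ for all $u$. The Donsker-Varadhan inequality then gives Assumption 1 with $\eta=\tau/\lambda$. This covers exact Gibbs posteriors as well as their variational approximations.

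The next observation is known from the study of best-case regret; see Guzmán et al. (2021).

**Lemma 2.1.** *Let $P_i=\min_q\{\sum_{j\le i}q[\ell_j]+\psi(q)\}$. Under Assumption 1, $P_i\le\sum_{j\le i}q_j[\ell_j]$.*

*Proof.* We have $P_0=0$, and choosing $q=q_i$ gives $P_i\le P_{i-1}+q_i[\ell_i]$. □

## 2.2 Linearisation with an offset

Let $w_1,\dots,w_n$ be any decisions, with subgradients $g_i$. For $\rho\in(0,1]$, put $\rho_i=\rho(n-i)/n$ and

$$x_i=\bar q_i-\mu,\qquad z_i=(1-\rho_i)x_i-4\rho_i\eta G_{i-1},\qquad\Delta_i=\tfrac12\psi(q_i)+\eta\|G_{i-1}\|^2. \tag{2.2}$$

The vector $z_i$ is available before round $i$.

**Proposition 2.2 (Offset inequality).** *Under Assumption 1, $\|z_i\|^2\le16\eta\Delta_i$ and*

$$\sum_{i=1}^n\big(\ell_i(w_i)-q_i[\ell_i]\big)\le\sum_{i=1}^n\langle g_i,w_i-\mu-z_i\rangle-\frac\rho n\sum_{i=1}^n\Delta_i+\rho\eta n. \tag{2.3}$$

*Proof.* The vector $z_i$ is a convex combination of $x_i$ and $-4\eta G_{i-1}$, and $\|x_i\|^2\le2\eta\psi(q_i)$. This gives the first claim.

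Let $c_j=\ell_j(w_j)+\langle g_j,\mu-w_j\rangle$ and $Y_i=\sum_{j\le i}(q_j[\ell_j]-c_j)$. The left side of (2.3) equals $\sum_i\langle g_i,w_i-\mu\rangle-Y_n$, so we bound $Y_n$ from below.

By convexity, $q[\ell_j]-c_j\ge\langle g_j,\bar q-\mu\rangle$ for every $q$. In particular,

$$Y_i-Y_{i-1}\ge\langle g_i,x_i\rangle. \tag{2.4}$$

Together with Lemma 2.1, the same inequality gives

$$Y_{i-1}\ge\sum_{j<i}(q_i[\ell_j]-c_j)+\psi(q_i)\ge\langle G_{i-1},x_i\rangle+\psi(q_i)\ge\Delta_i-2\eta\|G_{i-1}\|^2. \tag{2.5}$$

The last step uses $\langle G,x\rangle\ge-\eta\|G\|^2-\|x\|^2/(4\eta)$ and $\|x_i\|^2/(4\eta)\le\psi(q_i)/2$.

Any sequence with $a_0=0$ satisfies $\frac\rho n\sum_ia_{i-1}=\sum_i\rho_i(a_i-a_{i-1})$. Applying this to $Y_i$ and to $\|G_i\|^2$ gives

$$Y_n=\sum_i(1-\rho_i)(Y_i-Y_{i-1})+\frac\rho n\sum_iY_{i-1},$$

$$\frac\rho n\sum_i\|G_{i-1}\|^2=\sum_i\rho_i\big(2\langle g_i,G_{i-1}\rangle+\|g_i\|^2\big)\le2\sum_i\rho_i\langle g_i,G_{i-1}\rangle+\frac{\rho n}2.$$

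Insert (2.4) and (2.5) in the first line, then use the second. We obtain

$$Y_n\ge\sum_i\langle g_i,z_i\rangle+\frac\rho n\sum_i\Delta_i-\rho\eta n.\qquad\square$$

**Conclusion of the chapter.** By (2.5), a rule can move far from its prior only if it has already paid for the move or the learner's accumulated gradient is large. This produces the negative term in (2.3), which will absorb the cost of aggregation.

# Chapter 3. A meta strategy based on betting

We now build a strategy that controls the linear term in (2.3) for many rules at once.

## 3.1 The meta algorithm

An **adviser** $a$ has a rate $\gamma_a>0$ and a stake $s_a>0$. Before each round it proposes a vector $z^a_{t,i}$.

> **Algorithm 1: Meta algorithm**
>
> **Input:** a countable set of advisers with $\sum_as_a<\infty$.
>
> **Init:** $W_a=s_a$.
>
> **Loop** over tasks $t$ and rounds $i$:
>
> 1. Set $\beta_a=\tanh(\gamma_a\|z^a_{t,i}\|)\,z^a_{t,i}/\|z^a_{t,i}\|$, with $\beta_a=0$ if $z^a_{t,i}=0$.
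> 2. Play $w_{t,i}=\sum_aW_a\beta_a$ and compute $g_{t,i}$.
> 3. Update $W_a\leftarrow W_a(1-\langle g_{t,i},\beta_a\rangle)$.

Each wealth $W_a$ stays positive and at most doubles in a round, so all the series converge absolutely. Define the **price** of an adviser by

$$\mathrm{pr}(a)=\frac{\gamma_a}2\sum_{t,i}\|z^a_{t,i}\|^2+\frac1{\gamma_a}\log\frac1{\gamma_as_a}.$$

**Lemma 3.1.** *For every finite set $\mathcal A$ of advisers,*

$$\sum_{t,i}\Big\langle g_{t,i},\,w_{t,i}-\sum_{a\in\mathcal A}z^a_{t,i}\Big\rangle\le\sum_{\text{all }a}s_a+\sum_{a\in\mathcal A}\mathrm{pr}(a).$$

*Proof.* For $|y|\le1$ and $u\ge0$, convexity gives

$$e^{-uy}\le\cosh u-y\sinh u\le e^{u^2/2}(1-y\tanh u).$$

Hence the final wealth satisfies $W_a\ge\gamma_a^{-1}e^{-\gamma_aX_a}\ge-X_a$, where $X_a=\sum\langle g_{t,i},z^a_{t,i}\rangle+\mathrm{pr}(a)$. The updates telescope to $\sum\langle g_{t,i},w_{t,i}\rangle=\sum_as_a-\sum_aW_a$. Use $W_a\ge-X_a$ on $\mathcal A$ and $W_a\ge0$ elsewhere. □

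## 3.2 Learning the mean

Let $o_{t,i}$ be the iterates of projected gradient descent on the unit ball, run without restart on the $nT$ linear losses $\langle g_{t,i},\cdot\rangle$ as in Fact A.1. For $j\ge0$, the **mean adviser** $j$ proposes $r_jo_{t,i}$, where $r_j=2^j\epsilon/\sqrt{nT}$. Its rate is $2^{-j}\sqrt{j+1}/\epsilon$ and its stake is $2^{-j}\epsilon$.

From now on, every instance of Algorithm 1 contains the mean advisers and has total stake at most $9\epsilon$.

**Proposition 3.2.** *For every $\mu\in\mathbb R^d$ and every finite set $\mathcal A$ of other advisers,*

$$\sum_{t,i}\Big\langle g_{t,i},\,w_{t,i}-\mu-\sum_{a\in\mathcal A}z^a_{t,i}\Big\rangle\le C\,\Gamma(\|\mu\|,0)+\sum_{a\in\mathcal A}\mathrm{pr}(a).$$

*Proof.* Take the least $j\ge0$ with $r_j\ge\|\mu\|$, so that $2^j\epsilon\le\max\{\epsilon,2\|\mu\|\sqrt{nT}\}$. Fact A.1 gives $\sum\langle g_{t,i},r_jo_{t,i}-\mu\rangle\le2^j\epsilon$. The price of mean adviser $j$ is at most $(\frac12+\log4)2^j\epsilon\sqrt{j+1}$. Add this adviser to $\mathcal A$ and apply Lemma 3.1. □

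## 3.3 Countable families of rules

Put $\omega(K)=\sqrt{TK}+K$ and $\rho(K)=\min\{1,\sqrt{K/T}\}$. The function $\omega$ is subadditive, and for $K\ge1$,

$$\rho(K)\ge T^{-1/2},\qquad\rho(K)\,T\le\omega(K),\qquad K/\rho(K)\le\omega(K). \tag{3.1}$$

Consider a rule satisfying Assumption 1 with $(\mu,\eta)$, and a weight $p\in(0,1]$. Let $K=\log(1/p)+\log(e+\eta n\sqrt T/\epsilon)$ and $\rho=\rho(K)$. The **adviser of the rule** proposes the vectors $z_{t,i}$ of (2.2), with rate $\rho/(8\eta n)$ and stake $\epsilon p$.

**Theorem 3.3.** *Take countably many rules $\theta$ satisfying Assumption 1 with $(\mu_\theta,\eta_\theta)$, and weights with $\sum p_\theta\le1$. Run with their advisers, Algorithm 1 satisfies, for all $\theta$,*

$$\mathrm{Loss}\le\mathrm{Loss}(\theta)+C\,\Gamma(\|\mu_\theta\|,\eta_\theta)+C\eta_\theta n\,\omega\big(\log(1/p_\theta)\big).$$

*Proof.* We omit $\theta$ from the parameters. By (3.1), $\log\frac1{\gamma s}\le\log8+K\le4K$. Since $\|z\|^2\le16\eta\Delta$, the price of the adviser is at most $\frac\rho n\sum\Delta_{t,i}+32\eta nK/\rho$.

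Sum (2.3) over the tasks and apply Proposition 3.2. The terms in $\Delta$ cancel, which leaves

$$\mathrm{Loss}-\mathrm{Loss}(\theta)\le C\,\Gamma(\|\mu\|,0)+33\,\eta n\,\omega(K). \tag{3.2}$$

Subadditivity of $\omega$ finishes the proof. □

## 3.4 Learning a scalar step size

For $j\in\mathbb Z$, let $\eta_j=2^j\epsilon/(n\sqrt T)$. Whenever $\eta/2\le\eta_j\le2\eta$,

$$\eta_jn\,\omega(1+|j|)\le C\,\Gamma(0,\eta). \tag{3.3}$$

Indeed, for $j\le0$ the left side is at most $2\epsilon\,2^j(1+|j|)\le2\epsilon$. For $j>0$ we have $1+j\le C\log(e+\eta n\sqrt T/\epsilon)$.

Consider the rule on point masses with penalty $\|m-\mu\|^2/(2\eta_j)$, run on the linear losses $\langle g_{t,i},\cdot\rangle$. It plays $\mu-\eta_jG_{t,i-1}$. Its adviser proposes $-(1+3\rho_i)\eta_jG_{t,i-1}$, which does not depend on $\mu$. We give it weight $2^{-|j|}/3$ and call it the **step adviser** $j$.

**Proposition 3.4.** *If the step advisers are included, then for all $\mu,u_1,\dots,u_T\in\mathbb R^d$ and $\eta>0$,*

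$$\mathrm{Loss}\le\sum_{t}\Big\{\sum_i\ell_{t,i}(u_t)+\frac{\|u_t-\mu\|^2}{2\eta}\Big\}+\frac{\eta nT}2+C\,\Gamma(\|\mu\|,\eta).$$

*Proof.* Choose $j$ with $\eta_{j-1}\le\eta\le\eta_j$. The linear losses have the same subgradients $g_{t,i}$ as the true ones, so (3.2) applies to them. The two step advisers $j-1$ and $j$ have $K\le C(1+|j|)$. With (3.3), we get

$$\sum_{t,i}\langle g_{t,i},w_{t,i}-\mu+hG_{t,i-1}\rangle\le C\,\Gamma(\|\mu\|,\eta)$$

for $h=\eta_{j-1}$ and $h=\eta_j$. The left side is affine in $h$, so the bound also holds for $h=\eta$. For each task,

$$-\eta\sum_i\langle g_{t,i},G_{t,i-1}\rangle\le\frac{\eta n}2-\frac\eta2\|G_{t,n}\|^2\le\frac{\eta n}2+\langle G_{t,n},u_t-\mu\rangle+\frac{\|u_t-\mu\|^2}{2\eta}.$$

Add these inequalities and use $\ell_{t,i}(w_{t,i})-\ell_{t,i}(u_t)\le\langle g_{t,i},w_{t,i}-u_t\rangle$. □

**Conclusion of the chapter.** Priors, variational families and divergences can be selected together, with no joint convexity. The size of the family does not multiply the cost of locating the prior mean.

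# Chapter 4. The Gaussian Mean Field setting

In this chapter we pass from countable families to all Gaussian Mean Field priors, and then show that the resulting rate is optimal.

## 4.1 Setting

Fix a temperature $\lambda\ge0$. For $v\in\mathbb R^d_{++}$, write $|x|_v^2=\sum_lx_l^2/v_l$, $\bar v=\max_lv_l$ and $\underline v=\min_lv_l$. The rule $(\mu,v)$ is defined as follows.

- If $\lambda>0$, the family consists of the distributions $q=\mathcal N(m,\mathrm{Diag}(s^2))$ with $s\in\mathbb R^d_{++}$, and

$$\psi(q)=\lambda\,\mathrm{KL}\big(q,\mathcal N(\mu,\lambda\,\mathrm{Diag}(v))\big)=\frac12|m-\mu|_v^2+\frac\lambda2\sum_l\Big(\frac{s_l^2}{\lambda v_l}-1-\log\frac{s_l^2}{\lambda v_l}\Big).$$

- If $\lambda=0$, the family consists of the point masses, so $s=0$, and $\psi(\delta_m)=\frac12|m-\mu|_v^2$.

The second penalty is that of Meunier (2020), up to an additive constant and a rescaling of $v$. In both cases, Assumption 1 holds with $\mu$ and any $\eta\ge\bar v$.

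## 4.2 Within-task algorithm

Extend $|\cdot|_v$ to $y=(m,s)\in\mathbb R^{2d}$ by repeating $v$. Up to a constant, (2.1) minimises $F(y)+\frac12|y-(\mu,0)|_v^2$, where

$$F(m,s)=\sum_{j<i}\mathbb E\,\ell_j(m+s\odot Z)+h(s),\qquad Z\sim\mathcal N(0,I_d).$$

Here $h(s)=-\lambda\sum_l\log s_l$ if $\lambda>0$, and $h$ is the convex indicator of $\{0\}$ if $\lambda=0$. The function $F$ is proper, closed and convex, and it does not depend on $(\mu,v)$.

**Proposition 4.1 (Stability in the prior).** *Suppose $v\le v'\le(1+\delta)v$ coordinate-wise. At any round, the rules $(\mu,v)$ and $(\mu',v')$ satisfy*

$$|x_i-x_i'|_{v'}\le2|\mu-\mu'|_{v'}+\delta\sqrt{4\psi(q_i)+2\lambda d},$$

*where $x_i,q_i,\psi$ refer to the first rule and $x'_i$ to the second.*

*Proof.* Let $y,y'$ be the two minimisers. Put $a=y-(\mu,0)$, $a'=y'-(\mu',0)$ and $b=(\mu-\mu',0)$. With coordinate-wise operations, $-a/v\in\partial F(y)$ and $-a'/v'\in\partial F(y')$. Monotonicity of $\partial F$ gives $\langle a/v-a'/v',y-y'\rangle\le0$. Moreover,

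$$\frac av-\frac{a'}{v'}=\frac{(y-y')-b+(v'/v-1)a}{v'}.$$

By Cauchy-Schwarz, $|y-y'|_{v'}\le|b|_{v'}+\delta|a|_{v'}$. Therefore $|a-a'|_{v'}\le2|b|_{v'}+\delta|a|_v$.

The inequality $\log u\le u/2$ gives $\psi(q_i)\ge\frac14|a|_v^2-\lambda d/2$. The result follows because $x_i-x_i'$ is the first block of $a-a'$. □

## 4.3 Meta algorithm

For $j\in\mathbb Z$ and an integer $\kappa\ge1$, let

$$\Theta_{j,\kappa}=\Big\{(\mu,v):\ \eta_j2^{-e^\kappa}\le v_l\le\eta_j\text{ for all }l,\quad|\mu|_v^2+\lambda d\le e^{2\kappa}\eta_jn\Big\}.$$

Fix $(j,\kappa)$, and write $\eta=\eta_j$, $K=d\kappa+|j|$ and $\rho=\rho(K)$. For a level $k\ge0$, let $M=2^ke^\kappa$. We round $\theta=(\mu,v)\in\Theta_{j,\kappa}$ to $\theta^k=(\mu^k,v^k)$ in two steps:

1. Round $v_l$ up to $v^k_l=\eta2^{-a_l/M}$, with $a_l=\lfloor M\log_2(\eta/v_l)\rfloor$.
2. Round $\mu_l$ towards zero to $\mu^k_l=b_l2^{-k}\sqrt{v^k_l\eta n/d}$, with $b_l\in\mathbb Z$.

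Then

$$v\le v^k\le(1+1/M)v,\qquad v^k_l\le\eta,\qquad|\mu-\mu^k|_{v^k}\le2^{-k}\sqrt{\eta n}. \tag{4.1}$$

We count the possible roundings. We have $0\le a_l\le M^2$, and $\|b\|_1\le dM$ by Cauchy-Schwarz. The number of such $b$ is at most $e^d(\sum_{u\in\mathbb Z}e^{-|u|/M})^d\le(3eM)^d$. Thus $\theta^k$ takes at most $(17M^3)^d\le e^{6d\kappa(k+1)}$ values.

Let $z(\theta)$ be the vectors (2.2) of the rule $\theta$, always computed with the present $\eta$ and $\rho$. For each $k$ and each pair $(\theta^k,\theta^{k-1})$ that occurs, we create one **link adviser** with

$$\text{vector }z(\theta^k)-z(\theta^{k-1}),\qquad\text{rate }\gamma_k=\frac{2^k\rho}{144\,\eta n},\qquad\text{stake }s_k=\epsilon\,2^{-|j|-\kappa-k}e^{-12d\kappa(k+1)}.$$

At level $0$ the adviser is indexed by $\theta^0$ alone, and $z(\theta^{-1})$ is read as $0$. Summed over all $j,\kappa,k$ and all pairs, these stakes are at most $6\epsilon$.

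The **Gaussian meta strategy** is Algorithm 1 with all the mean, step and link advisers.

**Proposition 4.2.** *For all $\theta=(\mu,v)\in\Theta_{j,\kappa}$, the Gaussian meta strategy satisfies*

$$\mathrm{Loss}\le\mathrm{Loss}(\theta)+C\,\Gamma(\|\mu\|,0)+C\eta_jn\,\omega(d\kappa+|j|).$$

*Proof.* Fix a round and put $R=\eta(\eta n+\Delta)$, where $\Delta$ belongs to the rule $\theta$ itself. We have $\psi(q)\le2\Delta$ and $\lambda d/M^2\le4^{-k}\eta n$. Proposition 4.1 and (4.1) give

$$\|z(\theta)-z(\theta^k)\|^2\le\|x(\theta)-x(\theta^k)\|^2\le2\eta\Big(4\cdot4^{-k}\eta n+\frac{8\Delta+2\lambda d}{M^2}\Big)\le16\cdot4^{-k}R.$$

Also $\|z(\theta)\|^2\le16R$. So the link of $\theta$ at level $k$ has norm at most $12\cdot2^{-k}\sqrt R$, and the links of $\theta$ sum to $z(\theta)$.

The quadratic parts of their prices add up to at most

$$\sum_{t,i}\sum_{k\ge0}\frac{\gamma_k}2\cdot144\cdot4^{-k}R_{t,i}=\rho\eta nT+\frac\rho n\sum_{t,i}\Delta_{t,i}.$$

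For the logarithmic parts, (3.1) gives $\eta n/(\rho\epsilon)\le2^j$. Hence

$$\log\frac1{\gamma_ks_k}\le\log144+|j|\log4+\kappa\log2+12d\kappa(k+1)\le18K(k+1).$$

Since $\sum_k2^{-k}(k+1)=4$, these parts add up to at most $C\eta nK/\rho$.

Apply Proposition 3.2 to the links of levels $0,\dots,k$ and let $k\to\infty$. Then insert the result in (2.3), summed over the tasks. The terms in $\Delta$ cancel, leaving

$$\mathrm{Loss}-\mathrm{Loss}(\theta)\le C\,\Gamma(\|\mu\|,0)+2\rho\eta nT+C\eta nK/\rho.$$

We conclude with (3.1). □

## 4.4 Regret bound

The complexity of a prior is measured by

$$\kappa(\mu,v)=\log\Bigg(e+\log_2\frac{\bar v}{\underline v}+\sqrt{\frac{|\mu|_v^2+\lambda d}{\bar vL^2n}}\Bigg),$$

which does not depend on $T$.

**Theorem 4.3 (Main theorem).** *Fix $\lambda\ge0$ and $\epsilon>0$. On every sequence of convex $L$-Lipschitz losses, the Gaussian meta strategy satisfies both of the following bounds.*

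*(a) For all $\mu\in\mathbb R^d$ and $v\in\mathbb R^d_{++}$,*

$$\mathrm{Loss}\le\mathrm{Loss}(\mu,v)+C\,\bar vL^2n\sqrt{T\min\{T,\ d\,\kappa(\mu,v)\}}+C\,\Gamma(\|\mu\|,\bar v).$$

*(b) For all $u_1,\dots,u_T\in\mathbb R^d$, with $\bar u=\frac1T\sum_tu_t$ and $\sigma^2=\frac1T\sum_t\|u_t-\bar u\|^2$,*

$$\mathrm{Loss}\le\sum_{t,i}\ell_{t,i}(u_t)+L\sigma T\sqrt n+C\Big(\epsilon+L(\|\bar u\|+\sigma)\sqrt{nT\Lambda}+L\sigma\sqrt n\,\Lambda\Big),$$

*where $\Lambda=\log\big(e+L(\|\bar u\|+\sigma)\sqrt{nT}/\epsilon\big)$.*

*Proof.* For (b), apply Proposition 3.4 with $\mu=\bar u$ and $\eta=\sigma/\sqrt n$. If $\sigma=0$, let $\eta\to0$.

For (a), suppose first that $d\kappa(\mu,v)\le T$. Choose $j$ with $\bar v\le\eta_j<2\bar v$, and let $\kappa=\lceil\kappa(\mu,v)\rceil$. Then $(\mu,v)\in\Theta_{j,\kappa}$ and $\omega(d\kappa)\le C\sqrt{Td\kappa(\mu,v)}$. Proposition 4.2, subadditivity of $\omega$ and (3.3) give the claim.

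Otherwise, apply Proposition 3.4 with $\eta=\bar v$ and $u_t=\bar q_{t,n+1}$, the mean of the solution of (2.1) after the last round. Jensen's inequality, Assumption 1 and Lemma 2.1 give

$$\sum_i\ell_{t,i}(u_t)+\frac{\|u_t-\mu\|^2}{2\bar v}\le\sum_iq_{t,n+1}[\ell_{t,i}]+\psi(q_{t,n+1})\le\sum_iq_{t,i}[\ell_{t,i}].$$

So the excess loss is at most $\bar vnT/2+C\,\Gamma(\|\mu\|,\bar v)$. □

**Comment on bound (b).** With $\epsilon=L\sqrt{nT}$, it replaces (1.1) by $L\sigma T\sqrt n+O(L\sqrt{nT})$, where the hidden constant depends only on $\|\bar u\|+\sigma$. The order of the leading term was known, as recalled in Chapter 1. Here its constant is $1$, with no bounded domain and no knowledge of $\sigma$.

Only the mean and step advisers are needed for (b). To cover $L(\|\bar u\|+\sigma)\sqrt{nT}\le2^J\epsilon$, it suffices to keep the indices $-\lceil\log_2T\rceil\le j\le J$, since raising a smaller step size to this range costs $O(\epsilon)$. Their vectors are multiples of $o_{t,i}$ or $G_{t,i-1}$. A round then takes one subgradient and $O(d+J+\log T)$ time and memory.

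**Comment on bound (a).** Let $\lambda=0$. The objective in (2.1) is $1/\bar v$-strongly convex, so $P_i\ge P_{i-1}+\ell_i(m_i)-\bar vL^2/2$. Summing shows that $\mathrm{Loss}(\mu,v)\le U(\mu,v)$ on every sequence. The benchmark in (a) is therefore at least as demanding as (1.2).

The difference can be of leading order. Take $d=1$, $n\ge2$, $T$ even and $\ell_{t,i}(w)=|w-(-1)^t|$, so that $\sigma=1$.

- The function $U$ is convex, and near $(0,n^{-1/2})$ it equals $T\big(\frac{1+\mu^2}{2v}+\frac{vn}2\big)$. That point is thus its minimiser, and $\min U=T\sqrt n$.
- The realised loss of this minimiser is $T\sum_{i=0}^{n-1}(1-i/\sqrt n)_+\ge T\sqrt n/2$.
- The prior $(0,1)$ has realised loss $T$. So (a), with $\epsilon=n\sqrt T$, gives meta regret at most $T+Cn\sqrt T$.

## 4.5 Lower bounds

In this section $\lambda=0$. The learner may be randomised, and all the losses that we construct are nonnegative.

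**Theorem 4.4 (Minimax rate).** *Let $n\ge3$, $d,T\ge1$, $B\ge0$ and $\eta>0$. Put $r=B/(\eta L\sqrt n)$ and $\Theta=\{\|\mu\|\le B\}\times[\eta/2,\eta]^d$. Up to universal constant factors,*

$$\inf_{\text{learners}}\ \sup_{\text{losses}}\ \mathbb E\Big[\mathrm{Loss}-\inf_{\theta\in\Theta}\mathrm{Loss}(\theta)\Big]\asymp LB\sqrt{nT}+\eta L^2n\sqrt{T\min\{T,\ d\log(2+r)\}}.$$

*If $d\ge3$ and $r\ge1444$, the same holds when the variances are fixed to $v=\eta1_d$.*

*Proof.* For the upper bound, use Theorem 4.3(a) with $\epsilon=B\sqrt{nT}+\eta n\sqrt T$. On $\Theta$ we have $\Gamma\le C\epsilon$ and $\kappa(\mu,v)\le\log(e+1+2r)\le2\log(2+r)$.

For the lower bound we draw the losses at random. A linear loss $\xi w_l$ will stand for the hinge loss $(H+\xi w_l)_+$, with $H=B+\eta n+1$. Every rule in $\Theta$ stays within $\eta n$ of its mean, hence in the region where the hinge is affine. Each $\xi$ will have conditional mean zero, so any learner pays at least $H$ in expectation. After subtracting $H$ from these losses, the learner's expected loss is nonnegative. It remains to bound $V=-\mathbb E\inf_\Theta\mathrm{Loss}(\theta)$ from below.

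*Step 1: the mean.* Use the losses $\xi_{t,i}w_1$ with independent uniform signs. The rule with mean $(\pm B,0,\dots,0)$ and $v=\eta1_d$ loses $\pm B\sum\xi_{t,i}$, plus a centred term that does not depend on the choice of sign. Fact A.2 gives $V\ge B\sqrt{nT/2}$.

*Step 2: a stopped walk.* Let $n_0=\lfloor n/2\rfloor$ and $n_1=n-n_0\ge2$. In each task, draw independent signs $\xi_1,\dots,\xi_{n_1}$. Once their partial sum $S_i$ reaches $18\sqrt n$ in absolute value, replace all later signs by $0$. Then $|S_{i-1}|\le\min\{n_0,19\sqrt n\}$ for $i\le n_1$.

Put $X=\sum_i\xi_iS_{i-1}$, and let $X^0$ be the same sum without stopping. We have $\|X^0\|_2^2=n_1(n_1-1)/2\ge n^2/16$. Orthogonality of martingale increments gives $\|X-X^0\|_2\le\|X^0\|_2$. By Kolmogorov's inequality, stopping has probability at most $18^{-2}$. Cauchy-Schwarz then gives $\mathbb E|X-X^0|\le\|X^0\|_2/18$, and Fact A.3 yields $\mathbb E|X|\ge n/72$.

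Split the tasks into $K\le T$ groups $I_1,\dots,I_K$, each of size at least $T/(2K)$. Suppose that for every $h\in\{\eta/2,\eta\}^K$, some rule in $\Theta$ loses exactly $-h_lX_t$ on each task $t\in I_l$, for all $l$. The $X_t$ are i.i.d. and centred, so Fact A.2 gives

$$V\ge\frac\eta4\sum_{l=1}^K\mathbb E\Big|\sum_{t\in I_l}X_t\Big|\ge c\,\eta n\sqrt{TK}. \tag{4.2}$$

*Step 3: choosing $h$ through the variances.* Let $K=\min\{d,T\}$. In a task of group $l$, use $n_0$ zero losses followed by the losses $\xi_iw_l$. The rule $(0,v)$ loses $-v_lX_t$, so (4.2) holds.

*Step 4: choosing $h$ through the mean.* Suppose $d\ge3$ and $r\ge1444=38^2$, and write $w=(u,y)\in\mathbb R^{d-1}\times\mathbb R$. We use a maximum over a packing of the sphere, a device that appears in Feldman (2016).

By a volume argument, the unit ball of $\mathbb R^{d-2}$ contains at least $(r/38)^{(d-2)/2}\ge r^{d/12}$ points at mutual distance at least $\sqrt{38/r}$. Lift them to a hemisphere. With $K=\min\{T,\lfloor\frac d{12}\log_2r\rfloor\}$, we obtain unit vectors $e_a\in\mathbb R^{d-1}$, indexed by $a\in\{0,1\}^K$, whose pairwise inner products are at most $1-19/r$.

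In a task of group $l$, the first $n_0$ losses all equal

$$f_l(u,y)=\frac1{\sqrt2}\Big(\max_{a:\,a_l=1}\langle e_a,u\rangle+|y|-B\Big)_+,$$

and the remaining losses are $\xi_iy$.

Consider the rule with mean $(Be_a,0)$ and $v=\eta1_d$. During the first $n_0$ rounds it stays at its mean and pays nothing. Afterwards, with $S=S_{i-1}$, it minimises

$$n_0f_l(u,y)+Sy+\frac{\|u-Be_a\|^2+y^2}{2\eta}.$$

- If $a_l=0$, the minimiser is $(Be_a,-\eta S)$. This point minimises the smooth part, and $f_l$ vanishes there because $\eta|S|\le19B/r$.
- If $a_l=1$, the minimiser is $\big((B-\eta|S|/2)e_a,\,-\eta S/2\big)$. At this point the expression inside $f_l$ is zero, and the smooth part has gradient $-\frac{|S|}2(e_a,-\operatorname{sign}S)$. The opposite vector belongs to $n_0\partial f_l$ because $|S|\le n_0$.

The rule therefore loses $-\eta X_t$ if $a_l=0$ and $-\eta X_t/2$ if $a_l=1$. So (4.2) holds with $K\ge c\min\{T,d\log(2+r)\}$.

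*Step 5: combining the cases.* If $r<1444$, Steps 1 and 3 suffice. If $r\ge1444$ and $d\le2$, then $\eta n\sqrt{Td\log(2+r)}\le B\sqrt{nT}$, and Step 1 suffices. In the remaining case we use Steps 1 and 4, both of which have $v=\eta1_d$. □

Our benchmark uses the exact update (2.1), and our strategy uses a number of advisers exponential in $d$ at each level. The last two results explain these choices.

The first adapts the classical binary search argument for thresholds. It applies to any linearised rule that starts with $m_1=\mu$ and $m_2=\mu-\eta\alpha$, where $\alpha\in\partial\ell_1(\mu)$. Algorithm 5 of Meunier (2020) is such a rule.

**Proposition 4.5 (Linearised rules).** *Let $d=1$ and $n\ge2$. For every learner, there is a sequence on which its expected excess loss over the best linearised rule with $\mu\in[0,\eta/4]$ is at least $\eta T/2$.*

*Proof.* Draw independent signs $\xi_t$ and put $c_t=\frac\eta8(1+\sum_{\tau<t}2^{-\tau}\xi_\tau)$. Task $t$ consists of $|w-c_t|$, then $(2\eta+\xi_tw)_+$, then zero losses. Any learner pays at least $2\eta$ per task in expectation.

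For $\mu=c_{T+1}$, the sign of $\mu-c_t$ is $\xi_t$ for every $t$. The rule thus plays $\mu-\eta\xi_t$ in the second round, and pays at most $\eta/4+(2\eta+\eta/4-\eta)=3\eta/2$ per task. □

The second uses a hidden direction, in the manner of Nemirovski and Yudin (1983). An oracle call returns the value and the subdifferential of a past loss at a chosen point.

**Proposition 4.6 (Oracle complexity).** *Let $n\ge3$ and $d\ge2$. Suppose a learner accesses the losses only through at most $e^{(d-1)/8}/32$ oracle calls in total. Then on some sequence, its expected excess loss over the best rule with $\|\mu\|\le6$ and $v=1_d$ is at least $T/8$.*

*Proof.* Write $w=(u,y)$ as above. Draw $a$ uniformly on the unit sphere of $\mathbb R^{d-1}$, and independent signs $\xi_t,\zeta_t$. Task $t$ consists of

$$\frac1{\sqrt2}\max\Big\{0,\ \langle a,u\rangle+\zeta_ty-6,\ \tfrac12\|u\|+|y|-5\Big\},\qquad(2+\xi_ty)_+,\qquad(2+\zeta_ty)_+,$$

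followed by zero losses.

The rule with mean $(6a,0)$ pays $0$ and then $2$. Its third decision is $(6a,-\xi_t)$ if $\zeta_t=\xi_t$, and $(\frac{11}2a,-\xi_t/2)$ otherwise, by the same optimality check as in Step 4. It then pays $1$ or $5/2$. Its expected total loss is $15T/4$.

Now run the learner on the masked problem, in which the middle term of the maximum is deleted. This run is independent of $a$, and nothing reveals $\xi_t$ or $\zeta_t$ before the corresponding hinge loss. Its total loss is nonnegative and has expectation at least $4T$.

The true and masked losses agree near every point with $\langle a,u\rangle\le\|u\|/2$. Condition on the masked run. By Fact A.4 and a union bound, all its queries are such points with probability at least $31/32$, and in that case the two runs coincide. The true expected loss is thus at least $31T/8$, which exceeds $15T/4$ by $T/8$. □

# Chapter 5. Conclusion

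Under convexity and Lipschitz continuity alone, a meta learner can match the realised loss of the best Gaussian Mean Field prior, with an excess that grows as $\sqrt T$. The Kullback-Leibler divergence causes no difficulty, because the proof never uses convexity in the prior. For point estimates, the rate of Theorem 4.4 is optimal in all of $n,T,d,B,\eta$ and $L$.

The strategy updates its meta state after every round, and its decisions need not be those of GVI with a single prior. The full version is not a practical algorithm, and Proposition 4.6 rules out an efficient one for general black-box losses. Two questions remain open: whether structured losses admit an efficient version, and whether the rate of Theorem 4.3(a) is also optimal for $\lambda>0$.

# Appendix A. Technical Results

**Fact A.1** (Zinkevich, 2003). Run projected gradient descent on the unit ball, from $0$ and with step $N^{-1/2}$, on $N$ linear losses with gradients of norm at most $1$. Its regret against any point of the ball is at most $\sqrt N$.

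**Fact A.2** (Khintchine's inequality; Szarek, 1976). Independent uniform signs satisfy $\mathbb E|\sum_{t\le m}\xi_t|\ge\sqrt{m/2}$. For i.i.d. centred variables $X_t$, symmetrisation and Jensen's inequality then give

$$\mathbb E\Big|\sum_{t\le m}X_t\Big|\ge\frac12\,\mathbb E\Big|\sum_{t\le m}\xi_t|X_t|\Big|\ge\sqrt{m/8}\;\mathbb E|X_1|.$$

**Fact A.3** (Bonami's lemma; O'Donnell, 2014, Chapter 9). A polynomial $X$ of degree at most two in independent uniform signs satisfies $\|X\|_4\le3\|X\|_2$. By Hölder's inequality, $\mathbb E|X|\ge\|X\|_2^3/\|X\|_4^2\ge\|X\|_2/9$.

**Fact A.4** (Ball, 1997, Lemma 2.2). If $a$ is uniform on the unit sphere of $\mathbb R^m$ and $u$ is fixed, then $\mathbb P(\langle a,u\rangle>\|u\|/2)\le e^{-m/8}$.
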